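\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{{\rm E}}
\newcommand{\T}{{\rm T}}
\newcommand{\N}{{\rm N}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{\large\bf Determining the implicit penalty of the Bayesian generalized fused lasso within universal constants, with consequences for spatial prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian generalized fused lasso is used for spatially varying coefficients, and its prior is often chosen to reduce predictive risk. That risk has been analyzed by fixing the number of regions and replacing the posterior with its mode. We analyze the posterior itself in finite samples, for a fixed design and Gaussian errors of known variance. For every graph, design and set of hyperparameters giving a proper posterior, the posterior mean minimizes least squares plus a penalty lying between $1/8$ and $3$ times an explicit Huber-type penalty. Also, whatever the data, the posterior covariance is at least half that of an explicit Gaussian model. From these facts we obtain upper and lower risk bounds with universal constants. Their variance terms always match, and their bias terms match under a roughness condition on the truth. On a square lattice of $M$ regions with bounded, well-conditioned information per region, the best total predictive risk for a fixed nonconstant polygonal cluster pattern has order $M^{2/3}$. A Gaussian Markov random field attains this order, and no data-driven choice of polynomially bounded hyperparameters improves it. For a range of total variation classes on the lattice, a number of Laplace distributions logarithmic in the number of covariates is sufficient, and sometimes necessary, to match the risk order given by one distribution per covariate.
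\end{abstract}

\section{Introduction}

Regression relationships in environmental, epidemiological and economic data often differ from place to place. Spatially varying coefficients (SVC) models describe this by giving each region its own coefficients. When the coefficients are believed to be constant on clusters of adjacent regions, it is natural to penalize their absolute differences along the adjacency graph (Li and Sang 2019). Reading the penalty as a negative log prior gives the Bayesian generalized fused lasso (Park and Casella 2008; Kyung et al.\ 2010).

The analyst must then decide how strong the prior should be and how many hyperparameters it should have. Criteria such as WAIC (Watanabe 2010) base such decisions on the Kullback--Leibler risk of the Bayesian predictive distribution. Kakikawa and Ninomiya (2025) adapted the prior intensified information criterion (PIIC) to SVC models, and used it to choose between one common Laplace distribution and one for each covariate. Their derivation fixes the number of coefficients. The predictive distribution is then close to the plug-in distribution at the posterior mode, and its complexity is measured by the number of fused groups. In applications, however, there are few observations per coefficient; their data analysis has 255 coefficients and 1,070 observations. This leaves open what the Bayesian procedure does in that regime, and how its risk depends on the prior.

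The posterior is known to behave differently from its mode. Castillo, Schmidt-Hieber and van der Vaart (2015) showed this for sparse normal means. Agapiou, Dashti and Helin (2021) and Agapiou, Castillo and Egels (2026) gave contraction rates for series priors with Laplace coefficients. On a chain, Lassas and Siltanen (2004) proved that a suitably scaled total variation prior has a Gaussian limit. These works rely on independent Laplace variables, and this independence is lost once the graph has cycles. For the Bayesian lasso with an arbitrary design, Dalalyan, Grappin and Paris (2018) proved oracle inequalities, but for the untempered posterior their remainder is proportional to the number of coefficients. Finally, Gribonval (2011) and Louchet and Moisan (2013) showed that in denoising problems the posterior mean is itself a penalized least squares estimator. Its penalty is defined through a high-dimensional integral, and we know of no earlier two-sided estimate of it for general graphs.

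In this paper, we determine that implicit penalty within universal constants, for every graph, design and set of hyperparameters. It is quadratic for small differences and linear for large ones, and the crossover scales solve an explicit fixed-point equation. The quadratic part defines a Gaussian Markov random field whose hat matrix governs the variance term of the predictive risk. This gives the exact order of the risk in standard spatial settings, and tells us there how strong the prior should be and how many Laplace distributions are useful.

Several ingredients are borrowed. The fixed-point equation is a ridge version of the equation for $\ell_1$ Lewis weights (Lewis 1978; Cohen and Peng 2015). Similar equations and smoothed penalties occur in variational approximations (Seeger and Nickisch 2011). Fluctuations of the prior on lattices were bounded by Bricmont, Fontaine and Lebowitz (1982). The positive association of latent precisions that we use was exploited for random surfaces by Buchholz (2021) and Sellke (2024). Our main step is to combine this association with the homogeneity of the penalty, which reverses the Cram\'er--Rao inequality up to a constant and also yields a nonlinear form of the reversal.

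Section \ref{sec2} sets out the model and determines the implicit penalty. Section \ref{sec3} evaluates the predictive risk, Section \ref{sec4} treats planar maps, and Section \ref{sec5} concludes. All proofs are in the appendices.

\section{Model specification and properties of the posterior mean}\label{sec2}

\subsection{Spatially varying coefficients model and its prior}

Sample $i\in\{1,\ldots,n\}$ has covariates $\tilde x_i\in\R^{\tilde p}$ and belongs to region $\psi_i\in\{1,\ldots,M\}$. We treat both as fixed and assume
\[
y_i=\tilde x_i^\T\theta^*_{\psi_i}+z_i,\qquad z\sim\N(0,I_n),
\]
where the known error variance has been scaled to one. Stacking the $p=M\tilde p$ coefficients gives $y=X\theta^*+z$. We write $x_i^\T$ for the rows of $X$ and put $H=X^\T X$. The prior, which may be improper, is
\begin{equation}
\pi_{\rm gfl}(\theta)\propto\exp\Big(-\sum_{e\in E}|a_e^\T\theta|\Big)
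\label{prior}
\end{equation}
for finitely many nonzero vectors $a_e\in\R^p$. A fusion term has $a_e^\T\theta=\lambda(\theta_{m,j}-\theta_{m',j})$, and a lasso term has $a_e^\T\theta=\lambda\theta_{m,j}$. Our $\lambda$ corresponds to $n\lambda$ in Kakikawa and Ninomiya (2025).

Until Section \ref{sec32}, $X$ and the $a_e$ are arbitrary, subject only to the condition that makes the posterior proper.
\begin{itemize}
\item[(C1)] $H+\sum_e a_ea_e^\T$ is positive definite.
\end{itemize}
The posterior mean and covariance are denoted by $\bar\theta(y)$ and $\Sigma(y)$. The symbol $\preceq$ is the positive semidefinite order, and inequalities between vectors are coordinatewise.

\subsection{Associated Gaussian Markov random field}

For $u\in(0,\infty)^E$, define
\[
L(u)=\sum_e\frac{a_ea_e^\T}{u_e},\qquad
\Phi(u)_e=\big[a_e^\T\{H+L(u)\}^{-1}a_e\big]^{1/2}.
\]

\begin{lemma}\label{lem1}
Under (C1), $\Phi$ has a unique fixed point $r$. Iteration of $\Phi$ converges to it geometrically, and $r_e\le1$ for all $e$. For $\alpha\ge1$,
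\[
u\le\alpha\Phi(u)\ \Rightarrow\ u\le\alpha^2r,\qquad
u\ge\Phi(u)/\alpha\ \Rightarrow\ u\ge r/\alpha^2 .
\]
\end{lemma}

\noindent
Appendix \ref{appA} contains the proof. With $h_r(t)=(r^2+t^2)^{1/2}-r$, put
\begin{equation}
L=L(r),\qquad S=X(H+L)^{-1}X^\T,\qquad \Psi(\theta)=\sum_e h_{r_e}(a_e^\T\theta).
\label{defs}
\end{equation}
For fusion terms, $L$ is a weighted graph Laplacian, and $S$ is the hat matrix for the Gaussian Markov random field prior with precision $L$. The function $h_r(t)$ is a smooth Huber function, close to $t^2/(2r)$ for $|t|\ll r$ and to $|t|$ for $|t|\gg r$. Computing these objects requires no integration.

\subsection{Implicit penalty and posterior covariance}

\begin{theorem}\label{th1}
Assume (C1).
\begin{itemize}
\item[(i)] There is an even convex function $P$, not depending on $y$, such that $\bar\theta(y)$ is the unique minimizer of $\frac12\|y-X\theta\|^2+P(\theta)$ for every $y$, and
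\[
\tfrac18\Psi(\theta)\le P(\theta)\le3\Psi(\theta)\qquad(\theta\in\R^p).
\]
\item[(ii)] For every $y$ we have $\Sigma(y)\succeq\Sigma(0)$, and
\[
H+\frac1{2\pi}L\preceq\Sigma(0)^{-1}\preceq H+2L .
\]
\end{itemize}
\end{theorem}

\noindent
The proof is in Appendix \ref{appB}. By (i), posterior averaging rounds off the kink of each penalty term at the scale $r_e$. This is a comparison of penalties; it does not say that their minimizers coincide. By (ii), the divergence of the fitted values $X\bar\theta(y)$, which equals $\tr\{H\Sigma(y)\}$, is at least $\frac12\tr S$ for every data set, however few groups the mode has. The case $H=0$ has a geometric meaning: for every subspace of a finite-dimensional $\ell_1$ space, the inertia ellipsoid of the unit ball and the Lewis ellipsoid agree, after scaling, within a universal factor.

\section{Evaluation of predictive risk}\label{sec3}

\subsection{Arbitrary graphs and designs}

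Let $f_i(\cdot\mid y)$ be the Bayesian predictive density of a new response at the $i$-th design point. The fixed-design form of the risk targeted by WAIC and PIIC is
\[
R_{\rm pred}=\E\sum_{i=1}^n{\rm KL}\big\{\N(x_i^\T\theta^*,1)\,\big\|\,f_i(\cdot\mid y)\big\}.
\]
We also consider the risk of the posterior mean and that of a posterior draw:
\[
R_{\rm mean}=\E\|X\{\bar\theta(y)-\theta^*\}\|^2,\qquad
R_{\rm post}=\E\int\|X(\theta-\theta^*)\|^2\,\pi_{\rm gfl}({\rm d}\theta\mid y).
\]
The truth enters through
\[
B=\min_\theta\big\{\|X(\theta-\theta^*)\|^2+\Psi(\theta)\big\},\qquad
B^+=\min_{\theta:\,\Psi(\theta)\le B/100}\|X(\theta-\theta^*)\|^2 .
\]
The minima exist by (C1), and $B^+\ge0.99B$. We set $B^2/B^+=0$ when $B=0$.

\begin{theorem}\label{th2}
There are universal constants $c,C>0$ such that, under (C1) and for every $\theta^*$,
\begin{align*}
c\,(\tr S^2+B^2/B^+)&\le R_{\rm pred}\le C\,(\tr S^2+B),\\
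c\,(\tr S+B^2/B^+)&\le R_{\rm post}\le C\,(\tr S+B).
\end{align*}
The first line also holds for $R_{\rm mean}$.
\end{theorem}

\noindent
The proof is in Appendix \ref{appC}. The two sides have the same order when $B$ is at most a constant times the trace term. They also have the same order under the roughness condition that $B^+/B$ is bounded, which we verify in the applications below. In particular, no truth, not even a spatially constant one, has predictive risk of smaller order than the variance $\tr S^2$ of the Gaussian smoother.

\subsection{Graphs of bounded degree}\label{sec32}

Let $\mathcal E$ be the set of adjacent pairs of regions and $\Delta$ the unweighted graph Laplacian. From now on, the prior has only fusion terms, with one hyperparameter $\lambda_j>0$ per covariate:
\begin{equation}
\pi_{\rm gfl}(\theta)\propto\exp\Big\{-\sum_{j=1}^{\tilde p}\lambda_j{\rm TV}_j(\theta)\Big\},\qquad
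{\rm TV}_j(\theta)=\sum_{(m,m')\in\mathcal E}|\theta_{m,j}-\theta_{m',j}|.
\label{prior2}
\end{equation}
This is Model 2 in the experiments of Kakikawa and Ninomiya (2025); their Model 1 has all $\lambda_j$ equal. We assume the following, which implies (C1).
\begin{itemize}
\item[(C2)] The graph is connected, $M\ge2$, and all degrees are at most $D$. For every $m$, the eigenvalues of $\sum_{i:\psi_i=m}\tilde x_i\tilde x_i^\T$ lie in $[1/\kappa,\kappa]$.
\end{itemize}
Unless stated otherwise, $\asymp$ denotes equality up to factors depending only on $D$ and $\kappa$. Let $\Theta(T)=\{\theta:{\rm TV}_j(\theta)\le T_j\text{ for all }j\}$.

\begin{theorem}\label{th3}
Under (C2), $\tr S^q\asymp\sum_j\tr(I+\lambda_j^2\Delta)^{-q}$ for $q=1,2$. If $1\le\lambda_j\le T_j\le M$ for all $j$, then
\[
\sup_{\theta^*\in\Theta(T)}R_{\rm pred}\asymp\sum_{j=1}^{\tilde p}\big\{\lambda_jT_j+\tr(I+\lambda_j^2\Delta)^{-2}\big\}.
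\]
The same formula holds for $R_{\rm post}$ with the exponent $-2$ replaced by $-1$.
\end{theorem}

\noindent
This theorem and the next two are proved in Appendix \ref{appD}.

\section{Consequences for planar maps}\label{sec4}

In this section, the regions form the $N\times N$ nearest-neighbor lattice, so $M=N^2$.

\subsection{Clustered coefficients}

Fix $\tilde p$, a partition of $[0,1]^2$ into finitely many polygons, and functions $g_1,\ldots,g_{\tilde p}$ that are constant on each polygon. Boundary points are assigned to an adjacent polygon. Let $\theta^*_{m,j}=g_j(m/N)$ for $m\in\{1,\ldots,N\}^2$, and let $\mathcal J$ be the set of $j$ for which $g_j$ is not constant.

\begin{theorem}\label{th4}
Assume (C2) and $\mathcal J\ne\emptyset$, and let $N$ be sufficiently large. Here the constants may also depend on $\tilde p$, the $g_j$, and the exponent $b$ in (iii).
\begin{itemize}
\item[(i)] Uniformly over $\lambda_1,\ldots,\lambda_{\tilde p}\ge1$,
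\begin{equation}
R_{\rm pred}\asymp\sum_{j=1}^{\tilde p}\Big(1+\frac M{\lambda_j^2}\Big)+\sum_{j\in\mathcal J}N\min(\lambda_j,N).
\label{lattice}
\end{equation}
The infimum of $R_{\rm pred}$ over all positive hyperparameters has order $M^{2/3}$, which is attained at $\lambda_j=M^{1/6}$.
\item[(ii)] For $\lambda_1,\ldots,\lambda_{\tilde p}\ge1$, the Gaussian Markov random field prior with precision $\lambda_j^2\Delta$ for covariate $j$ has predictive risk at most a constant times \eqref{lattice}.
\item[(iii)] Fix $b>0$. If any measurable rule $\hat\lambda(y)\in(0,M^b]^{\tilde p}$ is plugged into \eqref{prior2}, the resulting predictive risk is at least $cM^{2/3}$.
\end{itemize}
\end{theorem}

\noindent
For comparison, when $X=I$, a suitably tuned posterior mode has squared error at most $M^{1/2}$ up to logarithmic factors (H\"utter and Rigollet 2016). The Bayesian predictive distribution thus loses the advantage in rate that motivates the penalty, and an information criterion cannot restore it. When $n\asymp M$, the best strength of the prior has order $n^{1/6}$. Strengths of order $1$ and of order $n$, which underlie the derivations of WAIC and PIIC respectively, both give risk of order $n$.

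\subsection{Number of Laplace distributions}

Let $R^{(k)}$ be the infimum of $\sup_{\Theta(T)}R_{\rm pred}$ over deterministic $\lambda\in(0,\infty)^{\tilde p}$ with at most $k$ distinct coordinates. Models 1 and 2 correspond to $k=1$ and $k=\tilde p$.

\begin{theorem}\label{th5}
On the lattice, assume (C2) and $M^{1/4}\le T_j\le M$ for all $j$. Then, with constants depending only on $\kappa$,
\[
R^{(1)}\asymp(\tilde pM)^{1/3}\Big(\sum_jT_j\Big)^{2/3},\qquad
R^{(\tilde p)}\asymp M^{1/3}\sum_jT_j^{2/3},
\]
and $R^{(k)}\asymp R^{(\tilde p)}$ whenever $k\ge2+\log_2\tilde p$. If $T_j=Mj^{-3/2}$ and $\tilde p\le M^{1/2}$, then $R^{(k)}\ge c\,\tilde p^{1/(16k)}R^{(\tilde p)}$ for every $k$.
\end{theorem}

\noindent
On these classes, Model 2 therefore improves on Model 1 by a factor of order at most $\tilde p^{1/3}$. Order $\log\tilde p$ distributions capture the whole improvement, and $o(\log\tilde p)$ distributions may fail to do so.

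\section{Conclusion}\label{sec5}

For Gaussian regression with a fixed design and known variance, we determined the implicit penalty of the Bayesian generalized fused lasso within universal constants and derived dimension-free risk bounds. The complexity of the Bayesian fit is bounded below by that of a Gaussian Markov random field, regardless of how many groups the mode fuses. On the lattice under (C2), this gives the best strength of the prior and the useful number of hyperparameters.

Our results concern orders of magnitude, so they do not replace an information criterion when two priors have risks of the same order. The bias terms in Theorem \ref{th2} can also differ in order when $B^+/B$ is large, as happens for jumps far above the noise level. A matching evaluation for such truths, and the extension to new design points and unknown variance, remain open.

\appendix

\section{Standard results and proof of Lemma \ref{lem1}}\label{appA}

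We use the following published results.
\begin{itemize}
\item[(R1)] Suppose a law on $(0,\infty)^E$ has a smooth positive density with respect to a product measure, and the mixed second derivatives of its logarithm are nonnegative. Then $\E fg\ge\E f\,\E g$ for nonnegative coordinatewise decreasing $f,g$ (Karlin and Rinott 1980).
\item[(R2)] Marginals and linear images preserve log-concavity (Pr\'ekopa 1973). A centered log-concave real variable $\zeta$ with variance $s^2$ has $\E|\zeta|^k\le C_ks^k$ (Borell 1974). If it is symmetric and $s>0$, its density is at most $1/(\sqrt2s)$ (Hensley 1980).
\item[(R3)] A law on a Euclidean space with density $e^{-U(x)-\|x\|^2/2}$, with $U$ convex, satisfies $\Var f\le\E\|\nabla f\|^2$ (Brascamp and Lieb 1976).
\item[(R4)] Let $\eta$ be a centered random vector with a log-concave density. Suppose that $\E\eta_ig(\eta)\le c_i(\E\|\nabla g(\eta)\|^2)^{1/2}$ for all $i$ and all locally Lipschitz, square integrable $g$. Then $\Var\|\eta\|^2\le4\sum_ic_i^2$. This is the $H^{-1}$ inequality of Barthe and Klartag (2020), applied to $\|x\|^2$.
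\end{itemize}
The identity $h_r(t)=t^2/\{(r^2+t^2)^{1/2}+r\}$ shows that $h_r$ decreases in $r$, that $h_{2r}\ge h_r/2$, and that
\begin{equation}
\tfrac13\min(t^2/r,|t|)\le h_r(t)\le\min(t^2/r,|t|),\qquad h_r(st)\ge s^2h_r(t)\quad(0\le s\le1).
\label{hub}
\end{equation}
Hence $\Psi(2\theta)\le4\Psi(\theta)$ and, by convexity, $\Psi(\theta-\theta')\le2\Psi(\theta)+2\Psi(\theta')$.

\begin{proof}[Proof of Lemma \ref{lem1}]
We follow the contraction argument of Cohen and Peng (2015). The map $\Phi$ is increasing, and $\Phi(tu)\le\sqrt t\,\Phi(u)$ for $t\ge1$ because $H+L(tu)\succeq\{H+L(u)\}/t$. Thus $\Phi$ contracts the complete metric $\max_e|\log(u_e/u'_e)|$ by the factor $1/2$, which gives existence, uniqueness and convergence. Since $H+L(r)\succeq a_ea_e^\T/r_e$, we have $r_e^2\le r_e$.

If $u\le\alpha\Phi(u)$ and $t=\max_eu_e/r_e>1$, then $u\le\alpha\Phi(tr)\le\alpha\sqrt t\,r$, so $t\le\alpha^2$. The other implication follows in the same way with $t=\max_er_e/u_e$.
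\end{proof}

\section{Proof of Theorem \ref{th1}}\label{appB}

\paragraph{Step 1: the penalty.}
Let $V(\theta)=\frac12\theta^\T H\theta+\sum_e|a_e^\T\theta|$. Write $\E_b$ and $\Cov_b$ for expectation and covariance under the density proportional to $e^{b^\T\theta-V(\theta)}$, and put $\Lambda(b)=\log\E_0e^{b^\T\theta}$ and $\Sigma_0=\Sigma(0)$. The posterior corresponds to $b=X^\T y$.

Integrable log-concave functions decay exponentially, so the domain of $\Lambda$ is open. This exponential family is therefore regular, and its support is $\R^p$. Consequently $\nabla\Lambda$ is a diffeomorphism from the domain onto $\R^p$, and its inverse is the gradient of the Legendre transform $\Lambda^*$. Define
\[
P(\theta)=\Lambda^*(\theta)-\tfrac12\theta^\T H\theta .
\]
Then $P$ is even, $P(0)=0$, and $\bar\theta(y)=\nabla\Lambda(X^\T y)$ uniquely minimizes $\frac12\|y-X\theta\|^2+P(\theta)$. By (R2), the law of $X\theta$ under $\E_b$ has the form in (R3) on the range of $X$. Thus $X\Cov_b(\theta)X^\T\preceq I$, or equivalently $\Cov_b(\theta)^{-1}\succeq H$. Since $\Cov_b(\theta)^{-1}$ is the Hessian of $\Lambda^*$ at $\nabla\Lambda(b)$, the function $P$ is convex.

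\paragraph{Step 2: upper bound by translation.}
Put $s_e^2=a_e^\T\Sigma_0a_e$. For a symmetric variable $\zeta$,
\begin{equation}
\E|\zeta+t|-\E|\zeta|=\int_0^{|t|}\Pr(|\zeta|\le u)\,{\rm d}u .
\label{abs}
\end{equation}
By the variational formula for relative entropy, any law with mean $v$ has divergence at least $\Lambda^*(v)$ from the law at $b=0$. For the translate of that law by $v$, the divergence is $\E_0\{V(\theta+v)-V(\theta)\}$. Hence \eqref{abs} and (R2) give
\begin{equation}
P(v)\le\sum_e\min\Big\{\frac{(a_e^\T v)^2}{\sqrt2s_e},\,|a_e^\T v|\Big\}.
\label{up}
\end{equation}

\paragraph{Step 3: association.}
There is a probability measure $\rho$ on $(0,\infty)$ with $e^{-|t|}=\int e^{-wt^2/2}\rho({\rm d}w)$. For $w\in(0,\infty)^E$, let $\Sigma_w=(H+\sum_ew_ea_ea_e^\T)^{-1}$. Under $\E_b$, we may take $\theta\mid w\sim\N(\Sigma_wb,\Sigma_w)$, where $w$ has law proportional to
\[
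\exp(b^\T\Sigma_wb/2)\,(\det\Sigma_w)^{1/2}\prod_e\rho({\rm d}w_e).
\]
Since
\[
\frac{\partial^2}{\partial w_e\partial w_{e'}}\log(\det\Sigma_w)^{1/2}=\tfrac12(a_e^\T\Sigma_wa_{e'})^2\ge0,
\]
(R1) applies at $b=0$. The matrix $\Sigma_w$ decreases in each $w_e$, and so does $\exp(b^\T\Sigma_wb/2)$. It follows that
\begin{equation}
\E_bf(w)\ge\E_0f(w)\quad\text{for every nonnegative decreasing }f.
\label{mono}
\end{equation}
In particular, $\Cov_b(\theta)\succeq\E_b\Sigma_w\succeq\E_0\Sigma_w=\Sigma_0$, which is the first claim in (ii).

\paragraph{Step 4: lower bound by dilation.}
Let
\[
W(\theta)=\theta^\T\nabla V(\theta)=\theta^\T H\theta+\sum_e|a_e^\T\theta|,
\]
and put $v=\E_b\theta$. Integration by parts gives $\E_bW=p+b^\T v$, and so
\begin{equation}
b^\T v=\E_bW-\E_0W .
\label{dil}
\end{equation}
We bound the right side term by term. For $Z\sim\N(0,1)$, the function $\varphi(\sigma,t)=\E|\sigma Z+t|$ is jointly convex and increases in $\sigma\ge0$. Let $\sigma_e(w)=(a_e^\T\Sigma_wa_e)^{1/2}$ and $\bar\sigma_e=\E_0\sigma_e(w)\le s_e$. Jensen's inequality and \eqref{mono} give
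\[
\E_b|a_e^\T\theta|=\E_b\varphi(\sigma_e(w),a_e^\T\Sigma_wb)\ge\varphi(\bar\sigma_e,a_e^\T v),
\]
whereas $\E_0|a_e^\T\theta|=\varphi(\bar\sigma_e,0)$. Put $\gamma_e(t)=\int_0^{|t|}\Pr(s_e|Z|\le u)\,{\rm d}u$. From \eqref{abs}, \eqref{dil} and $\bar\sigma_e\le s_e$, we obtain
\begin{equation}
b^\T v\ge v^\T Hv+\tr[H\{\Cov_b(\theta)-\Sigma_0\}]+\sum_e\gamma_e(a_e^\T v).
\label{key}
\end{equation}
The trace is nonnegative and $b=\nabla\Lambda^*(v)$. Thus, for all $v\in\R^p$,
\begin{equation}
v^\T\nabla P(v)\ge\sum_e\gamma_e(a_e^\T v).
\label{low}
\end{equation}

\paragraph{Step 5: identifying the scales.}
We have $\nabla^2P(0)=\Sigma_0^{-1}-H$, and $\gamma_e(t)\sim t^2/(\sqrt{2\pi}s_e)$ as $t\to0$. Expanding \eqref{up} and \eqref{low} at zero yields
\begin{equation}
H+L(\sqrt{2\pi}\,s)\preceq\Sigma_0^{-1}\preceq H+L(s/\sqrt2).
\label{sand}
\end{equation}
Hence $\Phi(s/\sqrt2)\le s\le\Phi(\sqrt{2\pi}\,s)$. Lemma \ref{lem1}, applied to $u=s/\sqrt2$ and to $u=\sqrt{2\pi}\,s$, gives
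\[
r/\sqrt2\le s\le\sqrt{2\pi}\,r .
\]
Substitution in \eqref{sand} completes (ii). Substitution in \eqref{up}, together with \eqref{hub}, gives $P\le3\Psi$.

The function $x\mapsto\Pr(|Z|\le x)$ is concave on $[0,\infty)$ and exceeds $1/4$ at $1/\sqrt{2\pi}$. Therefore $\Pr(s_e|Z|\le u)\ge\frac14\min(u/r_e,1)\ge\frac14h_{r_e}'(u)$ for $u\ge0$, and
\begin{equation}
\sum_e\gamma_e(a_e^\T v)\ge\Psi(v)/4 .
\label{gam}
\end{equation}
By \eqref{low} and \eqref{hub}, $P(v)\ge\int_0^1\Psi(tv)/(4t)\,{\rm d}t\ge\Psi(v)/8$. \qed

\section{Proof of Theorem \ref{th2}}\label{appC}

In this appendix, $c$ and $C$ are universal constants that may change from line to line.

\subsection{Variance of quadratic forms}

The next bound is of thin-shell type. For such bounds under general log-concave laws, see Klartag and Lehec (2025) and Letwin (2026). We give a direct proof for our family that uses neither.

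\begin{lemma}\label{lem2}
Under (C1), $\Var_0\|U\theta\|^2\le C\tr(U\Sigma_0U^\T)^2$ for every matrix $U$ with $p$ columns.
\end{lemma}

\begin{proof}
Change coordinates so that $H+L=I$, which leaves $r$ unchanged. Then the vectors $u_e=a_e/r_e$ have unit length, and
\[
\sum_ix_ix_i^\T+\sum_er_eu_eu_e^\T=I,\qquad \tfrac12I\preceq\Sigma_0\preceq2\pi I .
\]
With $\tau_e=(u_e^\T\Sigma_wu_e)^{1/2}$, define
\[
K_w=H+\sum_e\frac{r_e}{\tau_e}u_eu_e^\T,\qquad J_w=H+\sum_er_e\tau_eu_eu_e^\T .
\]
The block matrix $\left(\begin{smallmatrix}K_w&I\\ I&J_w\end{smallmatrix}\right)$ is a sum of positive semidefinite matrices, so $K_w^{-1}\preceq J_w$. Consider the random quadratic forms
\[
q_1(v)=v^\T\Sigma_wv,\qquad q_2(v)=v^\T\Sigma_wK_w\Sigma_wv .
\]

Let $f=(v^\T\theta)^{2k}$ with $k\in\{1,2\}$. Integration by parts gives $\Cov_0(f,W)=2k\E_0f$. Both $\E_0(f\mid w)$ and $\E_0(W\mid w)$ decrease in $w$, so (R1) gives
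\[
\E_0\Cov_0(f,W\mid w)\le2k\E_0f .
\]
For centered jointly normal $Y,Z$ with variances $q,\tau^2$ and covariance $\omega$, direct calculation gives
\begin{align*}
\Cov(Y^2,Z^2)&=2\omega^2,&\Cov(Y^2,|Z|)&=\sqrt{2/\pi}\,\omega^2/\tau,\\
\Cov(Y^4,Z^2)&=12q\omega^2,&\Cov(Y^4,|Z|)&=\sqrt{2/\pi}\,(6q\omega^2/\tau-\omega^4/\tau^3)\ge q\omega^2/\tau .
\end{align*}
Since $W=\sum_i(x_i^\T\theta)^2+\sum_er_e|u_e^\T\theta|$, we get $\Cov_0(f,W\mid w)\ge q_1(v)^{k-1}q_2(v)/2$. With (R2), this shows that
\[
\E_0q_2(v)\le C\|v\|^2,\qquad \E_0q_1(v)q_2(v)\le C\|v\|^4 .
\]
Any two nonnegative quadratic forms satisfy
\[
q_1(u)q_2(v)\le(q_1q_2)(u)+(q_1q_2)(v)+\tfrac12\{(q_1q_2)(u+v)+(q_1q_2)(u-v)\},
\]
as is seen by expanding and applying the Cauchy--Schwarz inequality to the two bilinear terms. Using this for unit vectors, together with homogeneity and $\tau_e\le1+q_1(u_e)$, we obtain $\E_0\tau_eq_2(v)\le C\|v\|^2$ for all $v$ and $e$.

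Now put $Q=U^\T U$ and $Y_w=K_w^{1/2}\Sigma_wQK_w^{-1/2}$. Then
\begin{align*}
\tr(U\Sigma_wU^\T)^2=\tr Y_w^2\le\tr Y_w^\T Y_w&\le\tr(J_wQ\Sigma_wK_w\Sigma_wQ)\\
&=\sum_iq_2(Qx_i)+\sum_er_e\tau_eq_2(Qu_e).
\end{align*}
The expectation of the last expression is at most $C\tr Q^2\le4C\tr(U\Sigma_0U^\T)^2$.

Finally, we may assume that $U$ has full row rank. For $\eta=U\theta$, Gaussian integration by parts given $w$ shows that $\E_0\eta_ig(\eta)=\E_0\{U\Sigma_wU^\T\nabla g(\eta)\}_i$. Thus (R4) applies with $\sum_ic_i^2=\E_0\tr(U\Sigma_wU^\T)^2$.
\end{proof}

\subsection{Averaging over the noise}

Put $F(y)=\Lambda(X^\T y)$, $\mu(y)=\nabla F(y)=X\bar\theta(y)$, $A(y)=\nabla^2F(y)=X\Sigma(y)X^\T$ and $S_0=A(0)$. Appendix \ref{appB} shows that
\begin{equation}
S_0\preceq A(y)\preceq I,\qquad S/2\preceq S_0\preceq2\pi S .
\label{hess}
\end{equation}
For $\xi\in\R^n$, define
\begin{align*}
G(\xi)&=\tfrac12\|\xi\|^2-F(\xi)=\min_\theta\{\tfrac12\|\xi-X\theta\|^2+P(\theta)\},\\
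\bar G(\xi)&=\tfrac12\|\xi\|^2+\tfrac12\tr S_0-\E F(\xi+z).
\end{align*}
By \eqref{hess}, $\bar G$ is convex and $\bar G\le G$. Its gradient $\xi-\E\mu(\xi+z)$ is minus the bias of the fitted values.

\begin{lemma}\label{lem3}
For every $\theta^*$ and $\xi=X\theta^*$,
\[
B/16-C\tr S^2\le\bar G(\xi)\le G(\xi)\le3B .
\]
\end{lemma}

\begin{proof}
The last inequality follows from Theorem \ref{th1}, so only the first needs proof. Let $\Pi$ be the spectral projection of $S$ onto its eigenvalues in $[0,1/2]$. Then ${\rm rank}(I-\Pi)\le4\tr S^2$ and $X^\T\Pi X\preceq(H+L)/2$.

For $0\le t\le1$, consider the model with $H$ replaced by $H^{(t)}=X^\T(I-t\Pi)X$, and mark its quantities by $(t)$. Since $H^{(t)}+L\succeq(H+L)/2$, it satisfies (C1), and $\Phi^{(t)}(r)\le\sqrt2r$. Lemma \ref{lem1} gives $r^{(t)}\le2r$. Hence $H^{(t)}+L^{(t)}\succeq(H+L)/4$, and Theorem \ref{th1} gives
\begin{equation}
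\Sigma_0^{(t)}\preceq8\pi(H+L)^{-1},\qquad P^{(t)}\ge\Psi/16 .
\label{stab}
\end{equation}
Let $\ell(t)=\log\E_0\exp(t\|\Pi X\theta\|^2/2)$. Then $\ell(0)=0$ and $\ell'(0)\le\frac12\tr S_0$. By Lemma \ref{lem2} and \eqref{stab}, $\ell''(t)=\frac14\Var_0^{(t)}\|\Pi X\theta\|^2\le C\tr S^2$. Thus
\begin{equation}
\ell(1)\le\tfrac12\tr S_0+C\tr S^2 .
\label{ell}
\end{equation}

Since $\nabla^2F\preceq I$ and $(I-\Pi)z$ is independent of $\Pi z$,
\begin{equation}
\E F(\xi+z)\le\E F(\xi+\Pi z)+2\tr S^2 .
\label{proj}
\end{equation}
For $\beta$ in the range of $\Pi$, Jensen's inequality gives
\begin{align*}
\E F(\xi+\Pi z)\le\log\E e^{F(\xi+\Pi z)-\beta^\T z}
&=\log\E_0\exp\big(\xi^\T X\theta+\tfrac12\|\Pi X\theta-\beta\|^2\big)\\
&=\ell(1)+\tfrac12\|\beta\|^2+\Lambda^{(1)}\{X^\T(\xi-\beta)\}.
\end{align*}
Let $v$ minimize $\frac12\|\xi-Xv\|^2+P^{(1)}(v)$, and choose $\beta=\Pi Xv$. The first-order condition says that $X^\T(\xi-\beta)=\nabla\Lambda^{(1)*}(v)$. By equality in Fenchel's inequality and \eqref{stab},
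\[
\tfrac12\|\beta\|^2+\Lambda^{(1)}\{X^\T(\xi-\beta)\}
=\tfrac12\|\xi\|^2-\tfrac12\|\xi-Xv\|^2-P^{(1)}(v)\le\tfrac12\|\xi\|^2-B/16 .
\]
Combining this with \eqref{ell} and \eqref{proj} proves the lemma.
\end{proof}

\subsection{Risk of the posterior mean}

Let $\xi=X\theta^*$ and
\[
\Omega(z)=F(\xi+z)-F(\xi)-\mu(\xi)^\T z-\tfrac12z^\T S_0z .
\]
By \eqref{hess}, $\Omega\ge0$ and $\nabla^2\Omega\preceq I$, so $\|\nabla\Omega\|^2\le2\Omega$. By Lemma \ref{lem3}, $\E\Omega=G(\xi)-\bar G(\xi)\le3B+C\tr S^2$. Also $\|\mu(\xi)-\xi\|^2\le2G(\xi)\le6B$. The decomposition
\[
\mu(\xi+z)-\xi=\nabla\Omega(z)+S_0z+\{\mu(\xi)-\xi\}
\]
now gives $R_{\rm mean}\le C(\tr S^2+B)$.

For the lower bound, Stein's identity gives $\E\mu(y)z^\T=\E A(y)$. Bessel's inequality and \eqref{hess} then give
\[
\E\|\mu-\E\mu\|^2\ge\tr(\E A)^2\ge\tr S_0^2\ge\tfrac14\tr S^2 .
\]
Let $\theta'$ attain $B^+$. Then $\bar G(X\theta')\le P(\theta')\le3B/100$, so convexity and Lemma \ref{lem3} yield
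\[
\|\nabla\bar G(\xi)\|\sqrt{B^+}\ge\bar G(\xi)-\bar G(X\theta')\ge B/32-C\tr S^2 .
\]
If $B>64C\tr S^2$, the squared bias is at least $B^2/(64^2B^+)$. Otherwise $B^2/B^+\le B/0.99$ is at most a constant times $\tr S^2$. In both cases $R_{\rm mean}\ge c(\tr S^2+B^2/B^+)$.

\subsection{Risk of a posterior draw}

We have $R_{\rm post}=R_{\rm mean}+\E\tr A$, $\tr A\ge\frac12\tr S$ and $\tr S^2\le\tr S$. It remains to prove that $\E\tr A\le C(\tr S+B)$. Inequalities \eqref{key} and \eqref{gam}, with $b=X^\T y$, give
\[
y^\T\mu\ge\|\mu\|^2+\tr A-\tr S_0+\Psi(\bar\theta)/4 .
\]
Take expectations and cancel $\E z^\T\mu=\E\tr A$. Since $\mu^\T(\xi-\mu)\le\xi^\T(\xi-\mu)$,
\[
\tfrac14\E\Psi(\bar\theta)\le\tr S_0+\xi^\T\nabla\bar G(\xi)\le\tr S_0+\bar G(2\xi)-\bar G(\xi)\le C(\tr S+B).
\]
The last step uses Lemma \ref{lem3} and the fact that doubling $\theta^*$ multiplies $B$ by at most four. Let $\theta^\circ$ attain $B$. Fenchel's inequality gives
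\[
\E\tr A=\E z^\T X(\bar\theta-\theta^\circ)\le\E F(z)+\tfrac12\E\|X(\bar\theta-\theta^\circ)\|^2+3\E\Psi(\bar\theta-\theta^\circ).
\]
The first term is at most $C\tr S$, by Lemma \ref{lem3} at $\theta^*=0$. The second is at most $R_{\rm mean}+B$, and the third is at most $6\E\Psi(\bar\theta)+6B$. This proves the bounds for $R_{\rm post}$.

\subsection{Predictive risk}

The following lemma completes the proof of Theorem \ref{th2}.

\begin{lemma}\label{lem4}
Under (C1), $R_{\rm mean}/4\le R_{\rm pred}\le CR_{\rm mean}$.
\end{lemma}

\begin{proof}
Fix $y$ and $i$, and let ${\rm KL}_i$ be the $i$-th divergence in $R_{\rm pred}$. Under the posterior, write $x_i^\T(\theta-\theta^*)=\delta+\eta$, where $\delta=\mu_i-\xi_i$ and $\eta$ is centered and log-concave with variance $\nu=A_{ii}\le1$. We first show that
\begin{equation}
\delta^2/4\le{\rm KL}_i\le C(\delta^2+\nu^2).
\label{kl}
\end{equation}
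Since $\nabla^2F\preceq I$, the centered predictive distribution has log moment generating function at most $t^2$. The variational formula gives ${\rm KL}_i\ge\sup_t(-t\delta-t^2)=\delta^2/4$.

For the upper bound, let $U(t)=\E_\eta e^{t\eta-\eta^2/2}$, so that $U\ge e^{-1/2}$ by Jensen's inequality. With $Z\sim\N(0,1)$,
\[
{\rm KL}_i=\delta^2/2-\E\log U(Z-\delta).
\]
This is at most $\delta^2$ if $|\delta|>1$. Suppose $|\delta|\le1$. The inequality $e^a\ge1+a+a^2/2+a^3/6$ and (R2) give $U\ge1+g$, where
\[
g(t)=\frac\nu2(t^2-1)+\frac{\E\eta^3}6(t^3-3t)-C\nu^2(1+t^2).
\]
Considering $g\ge-1/2$ and $g<-1/2$ separately shows that $\log U\ge g-g^2$. Now $\E g(Z-\delta)\ge-C(\delta^2+\nu^2)$ and $\E g(Z-\delta)^2\le C\nu^2$, which proves \eqref{kl}.

Since $\sum_iA_{ii}^2\le\tr A^2$, it suffices to show that $\E\tr A^2\le13R_{\rm mean}$. We use a third-moment estimate familiar from stochastic localization (see Guan 2024). For fixed $y$, let $\eta_1,\eta_2,\ldots$ be the coordinates of $X\theta-\mu$ in an eigenbasis of $A$, with variances $\alpha_1\ge\alpha_2\ge\cdots$. In this basis, $\nabla^3F$ has the posterior third moments of $\eta$ as entries. Let $Q_i$ be the matrix whose $(j,k)$ entry is the posterior mean of $\eta_i\eta_j\eta_k$ if $j,k\ge i$, and zero otherwise. In the Frobenius norm, (R3) gives
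\[
\|Q_i\|^2=\Cov(\eta_i,\eta^\T Q_i\eta\mid y)\le\sqrt{\alpha_i}\,(4\alpha_i\|Q_i\|^2)^{1/2}.
\]
Therefore $\|\nabla^3F\|^2\le3\sum_i\|Q_i\|^2\le12\tr A^2$.

Let $c_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $z\mapsto\mu(\xi+z)$. Then $\E\tr A^2=\sum_kkc_k$ and $\E\|\nabla^3F\|^2=\sum_kk(k-1)c_k$, so $\sum_kk^2c_k\le13\sum_kkc_k$. The Cauchy--Schwarz inequality yields $\sum_kkc_k\le13\sum_{k\ge1}c_k\le13R_{\rm mean}$.
\end{proof}

\section{Proofs of Theorems \ref{th3}--\ref{th5}}\label{appD}

Here constants have the dependence allowed in the respective theorem. Condition (C2) gives $I/\kappa\preceq H\preceq\kappa I$.

\begin{proof}[Proof of Theorem \ref{th3}]
For a term $e$ belonging to covariate $j$, we have $r_e\le1$ and $r_e^2\le a_e^\T H^{-1}a_e\le2\kappa\lambda_j^2$. Let $e$ have the smallest $r_e$ among these terms, and let $v$ be the coordinate vector of one of its endpoints. Then
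\[
r_e^2\ge\frac{(a_e^\T v)^2}{v^\T(H+L)v}\ge\frac{\lambda_j^2}{\kappa+D\lambda_j^2/r_e},
\]
so $r_e\ge\min\{\lambda_j/\sqrt{2\kappa},1/(2D)\}$. Hence
\begin{equation}
r_e\asymp\min(\lambda_j,1)
\label{scale}
\end{equation}
for all terms of covariate $j$. As $\Delta\preceq2DI$, the matrix $H+L$ lies between constant multiples of the block diagonal matrix with blocks $I+\lambda_j^2\Delta$. The nonzero eigenvalues of $S$ are those of $H^{1/2}(H+L)^{-1}H^{1/2}$, and the trace formulas follow. The risk upper bounds follow from Theorem \ref{th2} and $B\le\Psi(\theta^*)\le\sum_j\lambda_jT_j$.

For the lower bounds, we allow arbitrary $\lambda_j>0$ and $1\le T_j\le M$. If $\lambda_j<1$, set all coefficients of covariate $j$ to zero. Otherwise put $t_j=\min(\lambda_j,T_j)$, and choose $k_j=\lceil T_j/\{(D+1)t_j\}\rceil$ pairwise nonadjacent regions. This is possible because $k_j\le\lceil M/(D+1)\rceil$. Set $\theta^*_{m,j}=t_j/D$ on these regions and zero elsewhere. Since $k_j\le T_j/t_j$, we have $\theta^*\in\Theta(T)$.

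Choose one edge at each selected region. For any $\theta$, either its difference across that edge is at least $t_j/(2D)$ in absolute value, or its squared errors at the two endpoints sum to at least $t_j^2/(8D^2)$. In the first case, the edge contributes at least $h_1\{\lambda_jt_j/(2D)\}\ge ct_j^2$ to $\Psi(\theta)$. Each coefficient is counted at most $D$ times, so $B\ge c\|\theta^*\|^2$. Taking $\theta=0$ shows that $B^+\le\kappa\|\theta^*\|^2$. Theorem \ref{th2} gives
\begin{equation}
\sup_{\Theta(T)}R_{\rm pred}\ge c\sum_{j:\lambda_j\ge1}T_j\min(\lambda_j,T_j)+c\sum_j\tr(I+\lambda_j^2\Delta)^{-2},
\label{worst}
\end{equation}
and the same bound for $R_{\rm post}$ with exponent $-1$.
\end{proof}

On the lattice, the eigenvalues of $\Delta$ are $4\sin^2\{\pi k_1/(2N)\}+4\sin^2\{\pi k_2/(2N)\}$ for $0\le k_1,k_2<N$. Summing over them gives
\begin{equation}
\tr(I+\lambda^2\Delta)^{-2}\asymp1+M/\max(\lambda,1)^2 .
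\label{spec}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th4}]
(i) Let $\beta=\sum_{j\in\mathcal J}N\min(\lambda_j,N)$. By Theorems \ref{th2} and \ref{th3} and \eqref{spec}, it suffices to prove $B\asymp\beta$ and $B^+\le C\beta$.

For $j\in\mathcal J$, the function $g_j$ jumps by some $\delta>0$ across a line segment. Take $\ell=\lceil c_0\min(\lambda_j,N)\rceil$ with $c_0$ small. In a coordinate direction not parallel to the segment, there are at least $cN$ disjoint runs of $2\ell$ consecutive regions on which $\theta^*_{m,j}$ is constant on each half and jumps by $\delta$ in the middle. On such a run, any $\theta$ either has squared error at least $\ell\delta^2/16$, or comes within $\delta/4$ of the truth somewhere in each half. In the second case, its variation along the run is at least $\delta/2$. By convexity, the run then contributes at least $2\ell\,h_1\{\lambda_j\delta/(4\ell)\}\ge c\ell$ to $\Psi(\theta)$. Hence $B\ge c\beta$.

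Next let $K\ge1$ and $w_j=K\lambda_j$. For $j\notin\mathcal J$, keep the true coefficients. For $j\in\mathcal J$ with $w_j>N$, use zero coefficients, whose squared error is at most $CN^2\le CKN\min(\lambda_j,N)$. For the other $j$, extend $g_j$ by reflection and average it over the square of side $w_j/N$ centered at $m/N$. This changes $O(w_jN)$ coefficients by bounded amounts. The resulting differences are $O(1/w_j)$ and vanish on all but $O(w_jN)$ edges. By \eqref{hub} and \eqref{scale}, the vector $\theta'$ so obtained satisfies
\begin{equation}
\|X(\theta'-\theta^*)\|^2\le CK\beta,\qquad
\Psi(\theta')\le C\sum_j\lambda_j^2\sum_{\mathcal E}(\theta'_{m,j}-\theta'_{m',j})^2\le C'\beta/K .
\label{smooth}
\end{equation}
Taking $K=1$ gives $B\le C\beta$. Taking $K$ to be a large constant makes $\Psi(\theta')\le B/100$, and gives $B^+\le C\beta$. This proves \eqref{lattice}. Its minimum has order $M^{2/3}$. If some $\lambda_j<1$, the risk is at least $cM$ by \eqref{spec}.

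(ii) Let $L'$ be the precision of the Gaussian prior and $S'$ its hat matrix. The squared bias of the posterior mean is at most $\min_\theta\{\|X(\theta-\theta^*)\|^2+\theta^\T L'\theta\}$, which is at most $C\beta$ by \eqref{smooth}. Its variance is $\tr S'^2\asymp\sum_j(1+M/\lambda_j^2)$. The posterior covariance of $X\theta$ is $S'$, and the proof of \eqref{kl} applies unchanged.

(iii) Write $\mu_\lambda(y)$ for the fitted values. Then $\partial\mu_\lambda/\partial\lambda_j=-\Cov\{X\theta,{\rm TV}_j(\theta)\mid y\}$. Under (C2), ${\rm TV}_j$ is a $C\sqrt M$-Lipschitz function of $X\theta$, so (R3) bounds the norm of this derivative by $C\sqrt M$. Hence there is a grid of at most $M^C$ hyperparameter vectors that approximates every $\mu_\lambda$, $\lambda\in(0,M^b]^{\tilde p}$, within distance one, uniformly in $y$.

At each grid point, $\|\mu_\lambda(y)-X\theta^*\|$ is $1$-Lipschitz in $y$. Its second moment is at least $cM^{2/3}$, by (i) and Lemma \ref{lem4}. By Gaussian concentration, it exceeds $c'M^{1/3}$ except with probability at most $\exp(-c''M^{2/3})$. A union bound and the lower bound in \eqref{kl} finish the proof.
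\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
Let $\tilde\lambda_j$ be the point of $[1,M^{1/4}]$ nearest to $\lambda_j$. By \eqref{worst}, \eqref{spec} and $M^{1/4}\le T_j\le M$, the worst-case risk is at least $c\sum_j(\tilde\lambda_jT_j+M/\tilde\lambda_j^2)$. Together with Theorem \ref{th3}, this gives
\[
R^{(k)}\asymp\min\sum_j(\lambda_jT_j+M/\lambda_j^2),
\]
where the minimum is over $\lambda\in[1,M^{1/4}]^{\tilde p}$ with at most $k$ distinct coordinates. The choices $\lambda=(\tilde pM/\sum_jT_j)^{1/3}$ and $\lambda_j=(M/T_j)^{1/3}$ are admissible and balance the two terms. They give the formulas for $k=1$ and $k=\tilde p$.

Put $T_j'=\max(T_j,\tilde p^{-3/2}\max_lT_l)$, so that $\sum_jT_j'^{2/3}\le2\sum_jT_j^{2/3}$. Round $(M/T_j')^{1/3}$ down to a power of two. This uses at most $2+\log_2\tilde p$ values and gives risk at most $CR^{(\tilde p)}$.

Finally, let $T_j=Mj^{-3/2}$. The last claim is trivial if $k>\frac14\log\tilde p$, so assume otherwise and put $K=\tilde p^{1/(8k)}$. With $u_j=\lambda_j^2/j$, the $j$-th summand is $(M/j)(u_j^{1/2}+1/u_j)$. The indices with $u_j\in[1/K,K]$ satisfy $\sum1/j\le k(1+2\log K)\le\frac12\log\tilde p$. The remaining indices therefore carry at least half of $\sum_{j\le\tilde p}1/j$, and each contributes at least $\sqrt K\,M/j$. Since $R^{(\tilde p)}\asymp M\sum_j1/j$, the claim follows.
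\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agapiou, S., Castillo, I. and Egels, P. (2026). Leveraging tails for adaptation. arXiv:2606.20480.

Agapiou, S., Dashti, M. and Helin, T. (2021). Rates of contraction of posterior distributions based on $p$-exponential priors. \emph{Bernoulli} 27, 1616--1642.

Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. \emph{Bull.\ Hellenic Math.\ Soc.} 64, 1--31.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark.\ Mat.} 12, 239--252.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct.\ Anal.} 22, 366--389.

Bricmont, J., Fontaine, J.-R. and Lebowitz, J. L. (1982). Surface tension, percolation, and roughening. \emph{J. Stat.\ Phys.} 29, 193--203.

Buchholz, S. (2021). Phase transitions for a class of gradient fields. \emph{Probab.\ Theory Related Fields} 179, 969--1022.

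Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann.\ Statist.} 43, 1986--2018.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. \emph{Proc.\ 47th ACM Symposium on Theory of Computing}, 183--192.

Dalalyan, A. S., Grappin, E. and Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. \emph{Ann.\ Statist.} 46, 2452--2478.

Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? \emph{IEEE Trans.\ Signal Process.} 59, 2405--2410.

Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

Hensley, D. (1980). Slicing convex bodies---bounds for slice area in terms of the body's covariance. \emph{Proc.\ Amer.\ Math.\ Soc.} 79, 619--625.

H\"utter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. \emph{Proc.\ 29th Conference on Learning Theory}, 1115--1146.

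Kakikawa, Y. and Ninomiya, Y. (2025). Developing an information criterion for spatial data analysis through Bayesian generalized fused lasso. arXiv:2510.11172.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.} 10, 467--498.

Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Kyung, M., Gill, J., Ghosh, M. and Casella, G. (2010). Penalized regression, standard errors, and Bayesian lassos. \emph{Bayesian Anal.} 5, 369--411.

Lassas, M. and Siltanen, S. (2004). Can one use total variation prior for edge-preserving Bayesian inversion? \emph{Inverse Problems} 20, 1537--1563.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. Preprint.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 207--212.

Li, F. and Sang, H. (2019). Spatial homogeneity pursuit of regression coefficients for large datasets. \emph{J. Amer.\ Statist.\ Assoc.} 114, 1050--1062.

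Louchet, C. and Moisan, L. (2013). Posterior expectation of the total variation model: properties and experiments. \emph{SIAM J. Imaging Sci.} 6, 2640--2684.

Park, T. and Casella, G. (2008). The Bayesian lasso. \emph{J. Amer.\ Statist.\ Assoc.} 103, 681--686.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci.\ Math.\ (Szeged)} 34, 335--343.

Seeger, M. W. and Nickisch, H. (2011). Large scale Bayesian inference and experimental design for sparse linear models. \emph{SIAM J. Imaging Sci.} 4, 166--199.

Sellke, M. (2024). Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality. arXiv:2402.18737.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. \emph{J. Mach.\ Learn.\ Res.} 11, 3571--3594.

\endgroup
\end{document}
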